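# Locating a Bridge by a Second-Price Auction: Short Proofs for Regions with Prelocated Facilities

Claude

*Autonomous unpublished manuscript*

## Abstract

A planner must place one bridge, free to cross, between two parallel lines that each contain a facility. Agents have private locations and travel to the nearest facility. Qin, Wang, Lin, Fang and Liu (2026) proved that a deterministic group-strategyproof (GSP) mechanism minimizes the maximum cost exactly in this model. We give a short, self-contained proof of their theorem. It reads their mechanism as a second-price auction between the two lines, and it holds for every tie-breaking rule.

We also give short proofs of all the other bounds in their table of results, and the lower bounds become stronger. Suppose the lines carry $n,m\ge1$ agents. For deterministic strong group-strategyproof (SGSP) mechanisms we obtain tight lower bounds of $3$ for the maximum cost and $1+2\min\{m,n\}$ for the social cost. For randomized strategyproof (SP) mechanisms we raise the social cost lower bound from $1.1$ to $1.2$.

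## 1 Introduction

In facility location games, a planner chooses a site from locations reported by agents, who may lie to shorten their own trips. When payments are unavailable, truthfulness often requires giving up optimality. Procaccia and Tennenholtz [2013] proposed measuring this loss by an approximation ratio.

Qin et al. [2026] study a version in which two facilities already stand on opposite banks of a river and the planner locates a bridge. Their main theorem (Theorem 1 of their paper) says that, for the maximum cost, even group-strategyproofness causes no loss. Their proof distinguishes three kinds of coalition and, for each, three kinds of misreport. It then treats optimality by a further case analysis.

This paper explains the theorem by an auction. No bridge is useful to both banks, so the banks compete for a single item. Each bank bids the largest value among its agents. The winner pays the losing bid, in the sense that the bridge is moved that far from the winner's favorite site. A coalition in which everyone gains must lie on one bank, and one bank cannot change its own price. This observation replaces the nine cases. The losing bid also supplies the lower bound that proves optimality.

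### 1.1 Related Work

**Mechanism Design without Prelocated Facilities.** The second-price auction, whose winner cannot influence her price, is due to Vickrey [1961]. Degraded service as a substitute for payment is known as money burning; see Hartline and Roughgarden [2008]. One of our lower bounds uses the continuity of an agent's truthful cost in her type, a standard envelope argument [Milgrom and Segal, 2002]. We borrow these ideas, but prove everything that we use.

**Mechanism Design with Prelocated Facilities.** Chan and Wang [2023] add a shortcut to a line containing a facility, and Chan et al. [2025] reconnect an interval cut by an obstacle. Z. Qin et al. [2024] locate a bridge that every agent must cross.

The closest work is Qin et al. [2026]. The model, all the mechanisms below and their guarantees are theirs, and we know of no other proof of their main theorem. Geng et al. [2026] extend the model with private preferences over the facilities. They reprove the deterministic lower bound of $2$ for the social cost in that larger model, using misreports of preferences, which are not available here.

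### 1.2 Our Results

Our main contribution is the proof of Theorem 1, which is the main theorem of Qin et al. [2026] at full strength. It needs only the definitions and Lemma 1. The remaining sections derive the other entries of Table 1.

| Incentives | Objective | Type | Qin et al. [2026] | Proved here | Theorems |
|---|---|---|---|---|---|
| SP/GSP | Maximum | Det., Rand. | $1$ | $1$ | 1 |
| SGSP | Maximum | Det. | $[2,3]$ | $3$ | 2, 3 |
| SGSP | Maximum | Rand. | $[1,2]$ | $[1,2]$ | 2 |
| SP/GSP | Social | Det. | $[2,3]$ | $[2,3]$ | 4, 5 |
| SP/GSP | Social | Rand. | $[1.1,2]$ | $[1.2,2]$ | 4, 6 |
| SGSP | Social | Det. | $[1+k,1+2k]$ | $1+2k$ | 7, 8 |
| SGSP | Social | Rand. | $[1.1,1+\frac{2mn}{m+n}]$ | $[1.2,1+\frac{2mn}{m+n}]$ | 6, 7 |

*Table 1: Lower and upper bounds on the best approximation ratio, for $n,m\ge1$ and $k=\min\{m,n\}$. A single number is a tight bound.*

## 2 Model

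A set $N$ of $n\ge1$ agents lies on a line $L_1$, at locations $x_i\in\mathbb R$. A set $M$ of $m\ge1$ agents lies on a parallel line $L_2$, at locations $y_j\in\mathbb R$. We write a profile as $(\mathbf x;\mathbf y)$.

Each line has one facility. If the facilities have the same coordinate, no bridge helps anyone. Otherwise we choose coordinates so that they are at $1$ on $L_1$ and at $0$ on $L_2$. A bridge at $s\in\mathbb R$ gives agents of $N$ and $M$, respectively, the costs
$$
c_1(x,s)=\min\{|x-1|,\ |x-s|+|s|\},\qquad c_2(y,s)=\min\{|y|,\ |y-s|+|s-1|\}.
$$
Since $c_2(y,s)=c_1(1-y,1-s)$, the model is unchanged if we exchange the lines and reflect in $\frac12$. "By symmetry" always refers to this operation.

A mechanism maps reported profiles to bridge locations, or to distributions over them. In the latter case, costs and objectives are taken in expectation. An agent may misreport her location but not her line. A mechanism is

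- **SP** if no agent can lower her cost by misreporting;
- **GSP** if no coalition can misreport so that every member's cost falls;
- **SGSP** if no coalition can misreport so that some member's cost falls and no member's cost rises.

As in Qin et al. [2026], some members of a coalition may report truthfully. SGSP implies GSP, which implies SP.

For a given profile, $MC(s)$ is the largest of the agents' costs and $SC(s)$ is their sum. We write $OPT$ for the optimal value of the objective under discussion. A mechanism is a $\gamma$-approximation if its objective value is at most $\gamma\cdot OPT$ on every profile.

**Notations.** An agent's *direct cost* is her distance to the facility on her own line. She *uses* a bridge if her cost is strictly below her direct cost. The *ideal cost* of an agent at $z$ is $\min\{|z|,|z-1|\}$. By the triangle inequality, her cost always lies between her ideal and direct costs.

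The *value* of an agent is $v=\frac12-x$ on $L_1$ and $v=y-\frac12$ on $L_2$. If $v\le0$, her ideal and direct costs coincide. If $v>0$, they are $|\frac12-v|$ and $\frac12+v$, respectively. Let $N_1\subseteq N$ and $M_2\subseteq M$ be the sets of agents with positive value, and let $n_1$ and $m_2$ be their sizes.

**Lemma 1.** *An agent of $N$ with value $v$ uses the bridge $s$ if and only if $v>0$ and $-v<s<\frac12$. An agent of $M$ does so if and only if $v>0$ and $\frac12<s<1+v$. In particular, no bridge is used from both lines.*

*Proof.* An agent with $v\le0$ uses no bridge. For an agent of $N$ at $x<\frac12$, we have $|x-s|+|s|=\max\{|x|,|x-2s|\}$ and $|x|<1-x$. So she uses $s$ exactly when $|x-2s|<1-x$, that is, when $x-\frac12<s<\frac12$. The claim for $M$ follows by symmetry. ∎

## 3 Maximum Cost

We first record what happens at the sites $0$ and $1$. These facts are needed only from Section 3.2 on. Part (b) is the comparison behind Proposition 2 of Qin et al. [2026].

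**Proposition 1.** *The following statements and their symmetric counterparts hold.*

*(a) At $s=0$, every agent outside $M_2$ pays her ideal cost. Every agent of $M_2$ pays more than $\frac12$, and exceeds her ideal cost by an amount in $(0,1]$.*

*(b) Moving a bridge from $s\le\frac12$ to $0$ raises nobody's cost. Hence, for either objective, $0$ or $1$ is optimal.*

*(c) If $n_1>0$, then $MC(0)\le3\,OPT$.*

*Proof.* By definition, $c_1(x,0)$ is the ideal cost. By Lemma 1, agents of $M$ pay their direct costs whenever $s\le\frac12$. For $v>0$, the direct cost $\frac12+v$ exceeds the ideal cost by $\min\{2v,1\}$. This proves (a) and (b).

If $n_1>0$, then (a) and its counterpart give $MC(0)\le MC(1)+1$ and $MC(1)>\frac12$. Thus $MC(0)\le3\min\{MC(0),MC(1)\}=3\,OPT$. ∎

### 3.1 GSP Mechanism for Maximum Cost

**Mechanism 1.** The sides $N$ and $M$ bid, respectively,
$$
a=\max\{0,\ \tfrac12-\min_i x_i\},\qquad b=\max\{0,\ \max_j y_j-\tfrac12\}.
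$$
The higher bid wins, with ties broken by any deterministic rule. If $N$ wins, return $s=-b$. If $M$ wins, return $s=1+a$.

This is Mechanism 1 of Qin et al. [2026]. When $a,b>0$, the two outputs are their $\frac12-\max_j y_j$ and $\frac32-\min_i x_i$, and they break ties for $N$. When the losing bid is zero, the outputs are their $0$ and $1$. (Their displayed rule omits the case $\min_i x_i<\frac12=\max_j y_j$. Their proof takes $s=0$ there, as we do.)

**Theorem 1.** *Mechanism 1 is GSP and minimizes the maximum cost on every profile.*

*Proof.* Let $a,b$ be the true bids and $s$ the truthful outcome.

*Group-strategyproofness.* Suppose a coalition obtains an outcome $s'$ that every member strictly prefers to $s$. Nobody ever pays more than her direct cost, so every member uses $s'$. By Lemma 1 the coalition lies on one side, say $N$, and each member's value satisfies $-v<s'<\frac12$. Since $s'<\frac12$, side $N$ wins on the reported profile. Since $M$ is truthful, $s'=-b$. Therefore $a\ge v>b$, so $N$ also wins on the true profile. Then $s=-b=s'$, a contradiction.

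*Optimality.* By symmetry let $N$ win, so $a\ge b$ and $s=-b$. If $b=0$, everyone pays her ideal cost. Let $b>0$. By Lemma 1, no bridge is used by both an agent of $N$ with value $a$ and an agent of $M$ with value $b$. Hence
$$OPT\ge\tfrac12+b.$$
It remains to check that each agent pays at most her ideal cost or at most $\frac12+b$. If $v\le b$, her direct cost already meets one of these bounds. If $v>b$, she belongs to $N$, is located at some $x<\frac12-b$, and pays at most
$$|x+b|+b=\max\{-x,\ x+2b\}\le\max\{|x|,\ \tfrac12+b\},$$
where $|x|$ is her ideal cost. ∎

### 3.2 SGSP Mechanism for Maximum Cost

The four SGSP mechanisms of Qin et al. [2026], numbered 2, 3, 6 and 7 there, belong to one family.

**Mechanism 2.** Fix $q\in[0,1]$, independently of the reports.

- If $n_1=m_2=0$, return either $0$ or $1$.
- If $n_1>0=m_2$, return $0$. If $m_2>0=n_1$, return $1$.
- Otherwise return $0$ with probability $q$ and $1$ with probability $1-q$.

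Their Mechanism 3 is printed with output $1$ when $n_1>0=m_2$. Its analysis requires output $0$, and we read it that way.

**Theorem 2.** *Mechanism 2 is SGSP for every $q$. For the maximum cost, it is a deterministic $3$-approximation when $q=1$ and a randomized $2$-approximation when $q=\frac12$.*

*Proof.* If $n_1m_2=0$, everyone pays her ideal cost, so the outcome is optimal and nobody can gain. Let $n_1,m_2>0$. To raise the probability of $0$, a coalition must make the reported $M_2$ empty. It then contains an agent of the true $M_2$, who strictly loses by Proposition 1(a). Lowering the probability is symmetric. Thus the mechanism is SGSP.

By Proposition 1(b) and (c), one of the two sites costs $OPT$ and the other at most $3\,OPT$. Both ratios follow. ∎

The next lemma serves both SGSP lower bounds. Its two deviations come from the proofs of Theorems 3 and 10 of Qin et al. [2026]. For $0<\epsilon<\frac12$, define
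$$Q_\epsilon=(\tfrac12-\epsilon,1,\dots,1;\ 1,\dots,1).$$

**Lemma 2.** *Let $f$ be a deterministic SGSP mechanism with a finite approximation ratio for one of the two objectives.*

*(a) Whenever $f$ returns $s\le\frac12$, all agents of $N$ pay their ideal costs. Whenever it returns $s\ge\frac12$, all agents of $M$ do.*

*(b) Up to symmetry, $f(Q_\epsilon)<\frac12$ for all $\epsilon\in(0,\frac12)$.*

*Proof.* (a) If all agents are at $0$, then $OPT=0$, which forces the output $0$. So on any profile the coalition of all agents can obtain $0$. If the truthful output is $s\le\frac12$, this change hurts nobody by Proposition 1(b). By SGSP it helps nobody, so the agents of $N$ already pay their ideal costs. The other claim is symmetric.

(b) Let $P=(0,\dots,0;1,\dots,1)$. By symmetry assume $f(P)\le\frac12$. Then (a) gives $f(P)=0$. On $Q_\epsilon$, the coalition $N$ can give all its members their ideal costs by reporting $0$. By SGSP, the agent at $\frac12-\epsilon$ already pays her ideal cost. She therefore uses $f(Q_\epsilon)$, and Lemma 1 gives $f(Q_\epsilon)<\frac12$. ∎

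**Theorem 3.** *For all $n,m\ge1$, no deterministic SGSP mechanism has a ratio below $3$ for the maximum cost.*

*Proof.* Let $f$ be such a mechanism with a finite ratio. By Lemma 2(b), assume $f(Q_\epsilon)<\frac12$. In $Q_\epsilon$, move one agent $j\in M$ from $1$ to $y=\frac32-\epsilon$, and let $s$ be the new output.

Suppose $s\ge\frac12$. By Lemma 2(a), agent $j$ pays $y-1$, so $s\in[1,y]$. By Lemma 1, an agent of $M$ at $1$ uses $s$ but does not use $f(Q_\epsilon)$. So on $Q_\epsilon$, agent $j$ gains by reporting $y$, a contradiction.

Hence $s<\frac12$, and $j$ pays $\frac32-\epsilon$ on the new profile, where $MC(1)=\frac12+\epsilon$. Let $\epsilon\to0$. ∎

## 4 Social Cost

Qin et al. [2026] estimate the social cost mechanism by mechanism. The following form of their estimates gives all four upper bounds at once.

**Proposition 2.** *Let $n_1,m_2>0$. Choosing $0$ with probability $q$ and $1$ otherwise gives expected social cost at most*
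$$\Big(1+2\max\Big\{q\,\frac{m_2}{n_1},\ (1-q)\,\frac{n_1}{m_2}\Big\}\Big)\,OPT.$$

*Proof.* By Proposition 1(b) and symmetry, assume that $1$ is optimal. Proposition 1(a) gives $OPT\ge n_1/2$ and $SC(0)\le OPT+m_2$. The expected cost is therefore at most $OPT+qm_2\le(1+2qm_2/n_1)\,OPT$. ∎

### 4.1 GSP Mechanism for Social Cost

The next two rules are Mechanisms 4 and 5 of Qin et al. [2026].

**Mechanism 3.** Return $0$ if $n_1\ge m_2$, and $1$ otherwise.

**Mechanism 4.** Choose between $0$ and $1$ with probabilities proportional to $n_1^2$ and $m_2^2$. If both counts vanish, return $0$.

**Theorem 4.** *Mechanisms 3 and 4 are GSP. For the social cost, they are a $3$-approximation and a $2$-approximation, respectively.*

*Proof.* In both mechanisms, the probability $q$ of returning $0$ is nondecreasing in $n_1$ and nonincreasing in $m_2$. Only agents of $N_1$ gain from a larger $q$. A coalition of such agents can neither raise $n_1$ nor change $m_2$, so it cannot raise $q$. The same argument applies to $M_2$ and a smaller $q$. This proves GSP.

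If $n_1m_2=0$, everyone pays her ideal cost. Otherwise, the maximum in Proposition 2 is at most $1$ for Mechanism 3. For Mechanism 4 it equals $n_1m_2/(n_1^2+m_2^2)\le\frac12$. ∎

For the next two bounds it suffices to treat $n=m=1$. Additional agents can be fixed at their own facilities, where they always pay $0$. We also use that $c_1(\cdot,s)$ is $1$-Lipschitz, being a minimum of two $1$-Lipschitz functions.

**Theorem 5.** *For all $n,m\ge1$, no deterministic SP mechanism has a ratio below $2$ for the social cost.*

*Proof.* Suppose $f$ is SP with ratio $\gamma<2$. On $(0;1)$ we have $OPT=1$, while the direct costs sum to $2$. So some agent uses the bridge, by symmetry the agent of $N$.

Let $h(x)=c_1(x,f(x;1))$. For all $x,x'$, SP gives
$$h(x)\le c_1(x,f(x';1))\le h(x')+|x-x'|.$$
Hence her saving $g(x)=1-x-h(x)$ is continuous on $[0,\frac12]$. Since $g(0)>0=g(\frac12)$, some $x$ in this interval has $0<g(x)<2-\gamma$.

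On $(x;1)$ she uses the bridge, so the other agent pays $1$. The social cost is
$$(1-x)+1-g(x)>(1-x)+(\gamma-1)\ge\gamma(1-x).$$
This is a contradiction, since $OPT\le SC(1)=1-x$. ∎

**Theorem 6.** *For all $n,m\ge1$, no randomized SP mechanism has a ratio below $\frac65$ for the social cost.*

*Proof.* Every bridge $s$ satisfies
$$c_1(\tfrac14,s)+c_2(\tfrac34,s)\le c_1(0,s)+c_2(1,s),\tag{1}$$
$$2c_1(\tfrac14,s)+c_2(1,s)\ge\tfrac32.\tag{2}$$
Indeed, if $s\le\frac12$, then $c_2(\frac34,s)=\frac34$, $c_2(1,s)=1$ and $\frac14\le c_1(\frac14,s)\le c_1(0,s)+\frac14$, which gives both inequalities. If $s\ge\frac12$, then (1) follows by symmetry and (2) follows from $c_1(\frac14,s)=\frac34$.

Let $f$ be SP with ratio $\gamma$. Under $f(0;1)$, the right side of (1) has expectation at most $\gamma$. By symmetry we may assume that $c_1(\frac14,s)$ has expectation at most $\gamma/2$.

Now consider $(\frac14;1)$. The agent of $N$ pays at most $\gamma/2$ in expectation, since she could report $0$. The expected social cost is at most $\gamma\,SC(1)=3\gamma/4$. The left side of (2) is her cost plus the social cost, so $\frac\gamma2+\frac{3\gamma}4\ge\frac32$. Thus $\gamma\ge\frac65$. ∎

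### 4.2 SGSP Mechanism for Social Cost

**Theorem 7.** *For the social cost, Mechanism 2 is a deterministic SGSP $(1+2\min\{m,n\})$-approximation if we take $q=1$ when $n\ge m$ and $q=0$ otherwise. With $q=\frac n{m+n}$, it is a randomized SGSP $(1+\frac{2mn}{m+n})$-approximation.*

*Proof.* Theorem 2 gives SGSP, and the outcome is optimal when $n_1m_2=0$. Otherwise Proposition 2 bounds the ratio by $1+2\max\{qm,(1-q)n\}$. Substitute the stated values of $q$. ∎

**Theorem 8.** *For all $n,m\ge1$, no deterministic SGSP mechanism has a ratio below $1+2\min\{m,n\}$ for the social cost.*

*Proof.* Let $f$ be such a mechanism with a finite ratio. Symmetry preserves $\min\{m,n\}$, so by Lemma 2(b) we may assume $f(Q_\epsilon)<\frac12$. Every agent of $M$ then pays $1$, and the social cost is at least $m+\frac12-\epsilon$. Since $SC(1)=\frac12+\epsilon$, letting $\epsilon\to0$ shows that the ratio is at least $1+2m$. ∎

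Since SGSP implies SP, Theorem 6 supplies the remaining lower bound in Table 1.

## 5 Conclusions and Open Problems

The optimal GSP mechanism of Qin et al. [2026] is a second-price auction. Both of its properties rest on the fact that no bridge is used from both lines. The same fact gives short proofs of the other bounds in their table and determines the best deterministic SGSP ratios for both objectives.

We leave open the best SP and GSP ratios for the social cost, and the best randomized SGSP ratios for both objectives. It would also be interesting to know which networks, beyond two lines, allow the displacement of a new link to serve as a price.

## References

- H. Chan, J. Lin, Z. Qin and C. Wang. Mechanism design for connecting regions under disruptions. In *AAAI*, pages 13691–13699, 2025.
- H. Chan and C. Wang. Mechanism design for improving accessibility to public facilities. In *AAMAS*, pages 2116–2124, 2023.
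- X. Geng, W. Liu, G. Qin and Q. Fang. Mechanism design for bridge location with optional preferences. arXiv:2609.39097, 2026.
- J. D. Hartline and T. Roughgarden. Optimal mechanism design and money burning. In *STOC*, 2008.
- P. Milgrom and I. Segal. Envelope theorems for arbitrary choice sets. *Econometrica*, 70(2):583–601, 2002.
- A. D. Procaccia and M. Tennenholtz. Approximate mechanism design without money. *ACM Transactions on Economics and Computation*, 1(4), 2013.
- G. Qin, C. Wang, J. Lin, Q. Fang and W. Liu. Mechanism design for locating a bridge between regions with prelocated facilities. arXiv:2607.04309, 2026.
- Z. Qin, H. Chan, C. Wang and Y. Zhang. Mechanism design for building optimal bridges between regions. In *TAMC*, pages 332–343, 2024.
- W. Vickrey. Counterspeculation, auctions, and competitive sealed tenders. *Journal of Finance*, 16(1):8–37, 1961.
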